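\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\iunit}{\mathbf{i}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BS}{\mathbf{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\Prob}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Spectral statistics of all submatrices of a half-heavy tailed matrix, and the minimum covariance determinant}
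\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\X$ be a $P\times N$ matrix, $P/N\to y>0$, with real i.i.d.\ centred entries of variance one whose tails are regularly varying with exponent $\alpha\in(2,4)$. We expand the linear spectral statistics of the sample covariance matrices of all its submatrices simultaneously. For smooth test functions of at most linear growth, the correction to the Marchenko--Pastur value on the scale $N^{2/\alpha+o(1)}$ is an explicit multiple of the centred trace. The extreme values are then given by the ground state energy of a bipartite L\'evy spin glass, whose limit is explicit when only columns are selected. If the entries also have a bounded density, we solve asymptotically the minimum covariance determinant problem for subsamples of size $\rho N$, $y<\rho<1$, of any invertible affine image of the columns. Up to $o(N)$ observations, the optimal subsample consists of those with the smallest classical Mahalanobis distances. The minimal log-determinant satisfies a Central Limit Theorem on the scale $N^{2/\alpha-1/2+o(1)}$.
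\end{abstract}

\section{Introduction}

Let $\X=(\x_1,\dots,\x_N)=(x_{ij})$ be a $P\times N$ matrix with real i.i.d.\ entries of mean zero and variance one, where $P/N\to y\in(0,\infty)$. A set of rows $I$ and a set of columns $J$ determine a submatrix $\X_{I,J}$ and a sample covariance matrix
\begin{equation}\label{eq:A}
\BA_{I,J}:=\frac{\X_{I,J}\X_{I,J}^{T}}{N}.
\end{equation}
We study the linear spectral statistic $\Tr\varphi(\BA_{I,J})$ as a function of the pair $(I,J)$. The entries are half-heavy tailed: their tails are regularly varying with exponent $2<\alpha<4$, so the fourth moment is infinite.

For finitely many pairs $(I,J)$ fixed in advance, the fluctuations are understood. With light tails they are Gaussian and of order one \cite{BS04}, and overlapping submatrices give correlated Gaussian free fields \cite{Bor14,DP18}. For half-heavy tailed Wigner matrices, Benaych-Georges and Maltsev \cite{BGM16} found Gaussian fluctuations of resolvent traces on the scale $N^{1-\alpha/4}$, and Lodhia and Maltsev \cite{LM22} computed the covariance in closed form. Our starting point is the paper of Malysheva \cite{Mal23}. It proves the corresponding Central Limit Theorem for sample covariance matrices, extends it to a fixed number of overlapping submatrices, and suggests testing with missing data as an application.

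In practice the rows and columns that are kept often depend on the data. With heavy tails, observations are discarded on purpose. A standard rule is Rousseeuw's minimum covariance determinant \cite{Rou85}, which keeps the $h$ observations whose covariance matrix has the smallest determinant. Maximising the same determinant is the problem of $D$-optimal subsampling. Computing the minimum is NP-hard when the dimension is part of the input \cite{BF04}, and the limit theorems for it that we know of are in fixed dimension \cite{BDJ93,CL12}. Such questions involve exponentially many overlapping submatrices, so a finite-dimensional limit theorem does not answer them.

Our first result, Theorem~\ref{thm:uniform}, is an expansion that holds for all submatrices at once, for smooth $\varphi$ of at most linear growth. The Gaussian approximation turns out to be misleading here. A Gaussian field with the covariance found in \cite{Mal23} would have a maximum of order $N^{3/2-\alpha/4}$. The true scale is $N^{2/\alpha+o(1)}$, which is smaller by a power of $N$. On this scale every statistic is a multiple of a single one, the trace. In Theorem~\ref{thm:extremes} we deduce that the extreme values are ground state energies of a bipartite version of the L\'evy spin glass \cite{CB93,JL24}.

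We then treat the determinant problems, assuming a bounded density and $h/N\to\rho\in(y,1)$. Theorem~\ref{thm:mcd} gives the minimum and the maximum to second order, with explicit constants. It also shows that sorting the classical Mahalanobis distances once finds the optimal subsamples up to $o(N)$ observations. For the minimum, this is a single concentration step of \cite{RVD99}, started from the full sample. Theorem~\ref{thm:clt} is a Central Limit Theorem for the exact minimum. Its scale $N^{2/\alpha-1/2+o(1)}$ is smaller by a power of $N$ than the scale $N^{1-\alpha/4}$ of \cite{Mal23}.

The proofs rest on three ideas. The first is a lower tail bound for positive quadratic forms that is strong enough for a union bound over $e^{CN}$ events. That such lower tails stay light under weak moment assumptions is a known principle, see \cite{Oli16}; we need a version on the stable scale. Applied to both $M$ and $\Id-M$, it shows that the heavy upper tail of $\x_j^TM\x_j$ is controlled by $\|\x_j\|^2$, which does not depend on the submatrix. The second is to add the columns one at a time while moving the spectral parameter along a characteristic, a device that goes back to \cite{MP67}. The third is needed for Theorem~\ref{thm:clt}, where we must estimate the contribution of a column to a subsample that was chosen using that column. We remove this dependence with the volume sampling identity of Derezi\'nski and Warmuth \cite{DW17}.

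Section~\ref{sec:results} contains the definitions and statements. Theorem~\ref{thm:uniform} is proved in Section~\ref{sec:uniform}: Subsections~\ref{sec:one} and~\ref{sec:many} contain the probabilistic estimates, Subsection~\ref{sec:char} treats logarithmic potentials, and Subsections~\ref{sec:test} and~\ref{sec:small} pass to other test functions. Sections~\ref{sec:extremes}, \ref{sec:mcd} and~\ref{sec:clt} prove the other three theorems. The standard results that we quote are collected in the Appendix.

\section{Matrix Model, Notations and Main Results}\label{sec:results}

\begin{definition}[Half-heavy tailed data matrix]\label{def:model}
The entries of the $P\times N$ matrix $\X$ are independent copies of a fixed real random variable $x$ with $\Exp x=0$, $\Exp x^2=1$ and
\[
\Prob(|x|>u)=u^{-\alpha}\ell(u),\qquad 2<\alpha<4,
\]
where $\ell$ is slowly varying. We let $N\to\infty$ with $P/N\to y\in(0,\infty)$.
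\end{definition}

This model is assumed throughout. Put $\beta:=\alpha/2\in(1,2)$, and choose $a_N$ so that
\[
N\,\Prob(x^2>a_N)\to1 .
\]
Then $a_N=N^{2/\alpha+o(1)}$. Let $\zeta$ be the centred stable random variable with
\[
\Exp e^{\iunit t\zeta}=\exp\int_0^\infty\big(e^{\iunit tu}-1-\iunit tu\big)\,\beta u^{-1-\beta}\,du .
\]
It has a positive density on $\R$, its negative part has all moments, and $\Prob(\zeta>u)\sim u^{-\beta}$. We write $Q$ for its quantile function.

For $p,q>0$ let $\mu_{p,q}$ be the Marchenko--Pastur law of ratio $p/q$, dilated by the factor $q$. Its mean is $q$, and its Stieltjes transform $m=\int(z-\lambda)^{-1}\mu_{p,q}(d\lambda)$ satisfies \cite[Chapter~3]{BS10}
\begin{equation}\label{eq:mp}
z=\frac1m+\frac{q}{1-pm}.
\end{equation}

\begin{definition}[Centred trace and remainder]
For nonempty $I\subseteq[P]$ and $J\subseteq[N]$, put $p=|I|/N$, $q=|J|/N$ and
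\begin{gather*}
H(I,J):=\frac1N\sum_{i\in I}\sum_{j\in J}(x_{ij}^2-1),\qquad
\kappa_\varphi(p,q):=\frac1q\int\lambda\varphi'(\lambda)\,\mu_{p,q}(d\lambda),\\
\mathcal E_\varphi(I,J):=\Tr\varphi(\BA_{I,J})-|I|\int\varphi\,d\mu_{p,q}-\kappa_\varphi(p,q)\,H(I,J).
\end{gather*}
\end{definition}

\begin{theorem}[Uniform expansion]\label{thm:uniform}
\leavevmode
\begin{enumerate}
\item Let $\varphi\in C^\infty(\R)$ be real with $|\varphi(\lambda)|\le C(1+|\lambda|)$. Then, with maxima over all nonempty $I$ and $J$,
\[
\Exp\max_{I,J}|H(I,J)|=O(a_N),\qquad \Exp\max_{I,J}|\mathcal E_\varphi(I,J)|=o(a_N).
\]
\item Suppose that $x$ has a bounded density, and fix $c_0>0$. Then
\[
\max_{|J|\ge|I|+c_0N}|\mathcal E_{\log}(I,J)|=\op(a_N).
\]
In this range $\kappa_{\log}(p,q)=1/q$.
\end{enumerate}
\end{theorem}

In particular, the expansion holds when $I$ and $J$ depend on the data in an arbitrary way. To describe the extreme values, let $\zeta_{ij}$ be independent copies of $\zeta$, and define the ground state energies
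\[
e_N^\pm(n,h):=N^{-1-2/\alpha}\;\Exp\max_{|I|=n,\,|J|=h}\Big(\pm\sum_{i\in I}\sum_{j\in J}\zeta_{ij}\Big),
\]
where $I\subseteq[P]$ and $J\subseteq[N]$. They depend on the law of $x$ only through $\alpha$.

\begin{theorem}[Extreme values]\label{thm:extremes}
Let $n/N\to\nu\in(0,y]$ and $h/N\to\rho\in(0,1)$. Let $\varphi$ be as in part 1 of Theorem~\ref{thm:uniform}; if $x$ has a bounded density and $\nu<\rho$, we also allow $\varphi=\pm\log$. Put $\kappa=\kappa_\varphi(\nu,\rho)$. Then
\[
\max_{|I|=n,\,|J|=h}\Tr\varphi(\BA_{I,J})=n\int\varphi\,d\mu_{n/N,h/N}+|\kappa|\,e_N^{\pm}(n,h)\,a_N+\op(a_N),
\]
with the sign $+$ if $\kappa\ge0$ and $-$ otherwise. For large $N$ the numbers $e_N^\pm(n,h)$ lie between two positive constants. If $n=P$, then
\[
e_N^+\to y^{2/\alpha}\int_{1-\rho}^1Q(u)\,du,\qquad e_N^-\to-y^{2/\alpha}\int_0^\rho Q(u)\,du .
\]
\end{theorem}

\begin{definition}[Subsample covariance matrices]\label{def:sample}
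Suppose that $x$ has a bounded density and that $h/N\to\rho$ with $y<\rho<1$. The observations are $\bv_j=\bv_0+\Sigma^{1/2}\x_j$, $1\le j\le N$, where $\bv_0\in\R^P$ and the positive definite matrix $\Sigma$ are arbitrary. For $J\subseteq[N]$ let $\bar\bv_J$ be the mean of $(\bv_j)_{j\in J}$ and
\[
\BS_J:=\frac1{|J|}\sum_{j\in J}(\bv_j-\bar\bv_J)(\bv_j-\bar\bv_J)^T .
\]
The squared Mahalanobis distances are $D_j:=(\bv_j-\bar\bv_{[N]})^T\BS_{[N]}^{-1}(\bv_j-\bar\bv_{[N]})$. Let $J^-$ and $J^+$ index the $h$ smallest and the $h$ largest of them.
\end{definition}

\begin{theorem}[Minimum and maximum covariance determinant]\label{thm:mcd}
In the setting of Definition~\ref{def:sample}, put $\Lambda_N:=\log\det\Sigma+(P-h)\log(1-P/h)-P$. Then
\begin{align*}
\min_{|J|=h}\log\det\BS_J&=\Lambda_N+a_N\,\frac{y^{2/\alpha}}{\rho}\int_0^\rho Q(u)\,du+\op(a_N),\\
\max_{|J|=h}\log\det\BS_J&=\Lambda_N+a_N\,\frac{y^{2/\alpha}}{\rho}\int_{1-\rho}^1Q(u)\,du+\op(a_N).
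\end{align*}
A random set $J$ of size $h$ attains the minimum up to $\op(a_N)$ if and only if $|J\triangle J^-|=\op(N)$. It attains the maximum up to $\op(a_N)$ if and only if $|J\triangle J^+|=\op(N)$.
\end{theorem}

\begin{theorem}[Central Limit Theorem]\label{thm:clt}
In the setting of Definition~\ref{def:sample}, put $b_N:=P\log(N/h)+\Exp\min_{|J|=h}\log\det\BA_{[P],J}$. Then
\[
\frac{\sqrt N}{a_N}\Big(\min_{|J|=h}\log\det\BS_J-\log\det\Sigma-b_N\Big)
\]
converges in distribution to a centred Gaussian variable with variance
\[
\rho^{-2}y^{4/\alpha}\Var\big(\min(\zeta,Q(\rho))\big).
\]
\end{theorem}

\begin{remark}
We do not prove that $e_N^\pm$ converges when both rows and columns are selected. As in \cite{Mal23}, the centring in the Central Limit Theorem is an expectation, which we do not evaluate to the precision of the fluctuations. The fluctuations of the maximum are not treated.
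\end{remark}

Throughout, $N$ is large, and $c,C$ are positive constants independent of $N$. We write $u_\pm=\max(\pm u,0)$ and $\tr=N^{-1}\Tr$. For a $P\times P$ matrix $M$ put
\[
\eps_j(M):=\frac1N\x_j^TM\x_j-\tr M,\qquad \xi_j:=\eps_j(\Id),\qquad d(M):=\frac1N\sum_i|M_{ii}| .
\]
Matrices indexed by $I\subseteq[P]$ are extended by zeros. The natural scale of $\eps_j$ is
\[
\tau:=a_N/N .
\]
Since $2<\alpha<4$, we have $N^{-1/2+c}\le\tau\le N^{-c}$.

\section{Proof of Theorem~\ref{thm:uniform}}\label{sec:uniform}

\subsection{Quadratic forms in one column}\label{sec:one}

\begin{lemma}[Lower tail]\label{lem:lower}
There are $r>2$ and $c>0$ such that every deterministic real symmetric matrix $0\le M\le\Id$ satisfies
\[
\Exp\exp\big(c\,(\eps_1(M)_-/\tau)^r\big)\le2 .
\]
\end{lemma}

\begin{proof}
Let $\tilde x$ be the difference of two independent copies of $x$, and put
\[
\psi(t):=\Exp\min(t^4\tilde x^4,t^2\tilde x^2).
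\]
Then $|\psi'(t)|\le8|t|$ almost everywhere, $\psi(ut)\le(u^2+u^4)\psi(t)$, and $\psi(t)/t^2$ is nondecreasing for $t>0$. From $\cos u\le1-u^2/2+\min(u^4,u^2)$ we get $|\Exp e^{\iunit tx}|^2=\Exp\cos(t\tilde x)\le1-t^2+\psi(t)$. Hence
\[
|\Exp e^{\iunit tx}|\le\exp\big(-t^2/2+\psi(t)\big).
\]

Fix $s>0$. Let $\mathbf n$ be a standard Gaussian vector in $\R^P$, independent of $\x_1$, and put $\mathbf t=\sqrt{2s}\,M^{1/2}\mathbf n$. Averaging $e^{\iunit\langle\mathbf t,\x_1\rangle}$ over $\mathbf n$ gives $e^{-s\x_1^TM\x_1}$. Averaging over $\x_1$ first, we obtain
\[
\Exp e^{-sN\eps_1(M)}\le\Exp e^{V(\mathbf n)},\qquad V:=s\Tr M+\sum_{i=1}^P\big(-t_i^2/2+\psi(t_i)\big).
\]
Here $\Exp V=\sum_i\Exp\psi(t_i)\le CN\psi(\sqrt s)$ and $\|\nabla V\|^2\le Cs^2\|\mathbf n\|^2$. If $s\le s_0$, a small constant, Lemma~\ref{lem:pisier} gives $\Exp e^{V-\Exp V}\le e^{CNs^2}$, and moreover $s^2\psi(1)\le\psi(\sqrt s)$. If $s>s_0$, positivity of $M$ gives $-sN\eps_1(M)\le sP\le CN\psi(\sqrt s)$. Thus
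\[
\log\Exp e^{-sN\eps_1(M)}\le CN\psi(\sqrt s)\le CN\omega(s)\qquad\text{for all }s>0,
\]
where $\omega(s):=\Exp\min(s^2x^4,sx^2)$.

By Lemma~\ref{lem:karamata}, $\omega(s)/\Prob(x^2>1/s)$ has a finite positive limit as $s\to0$. In particular $N\omega(1/a_N)\le C$. Fix $b\in(\beta,2)$. For small $s$ and all $\lambda\ge1$ we have $\omega(\lambda s)\le C\lambda^b\omega(s)$. Indeed, this is Potter's bound if $\lambda s$ is below a small constant, and otherwise $\omega(\lambda s)\le\lambda s\le C\lambda^bs^b\le C\lambda^b\omega(s)$. Consequently
\[
\log\Exp e^{-\lambda\eps_1(M)/\tau}\le CN\omega(\lambda/a_N)\le C\lambda^b,\qquad\lambda\ge1 .
\]
Chernoff's bound gives $\Prob(\eps_1(M)\le-u\tau)\le Ce^{-cu^r}$ with $r=b/(b-1)>2$. The lemma follows after decreasing $c$.
\end{proof}

\begin{lemma}\label{lem:first}
Every deterministic complex matrix with $\|M\|\le1$ satisfies
\[
\Exp|\eps_1(M)|\le C\big(N^{-1/2}+\tau\sqrt{d(M)}\big).
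\]
The variables $\xi_1/\tau$ are uniformly integrable and converge in distribution to $y^{2/\alpha}\zeta$.
\end{lemma}

\begin{proof}
The off-diagonal part of $\eps_1(M)$ has second moment at most $2N^{-2}\Tr MM^*\le C/N$. In the diagonal part $N^{-1}\sum_iM_{ii}(x_{i1}^2-1)$, split $x_{i1}^2$ at the level $a_N$ and centre both pieces. By Lemma~\ref{lem:karamata},
\[
\Exp[x^4;x^2\le a_N]\le Ca_N^2/N,\qquad\Exp[x^2;x^2>a_N]\le Ca_N/N .
\]
So the first piece has $L^2$ norm at most $C\tau\sqrt{d(M)}$, and the second has $L^1$ norm at most $C\tau d(M)$. Since $d(M)\le C$, the bound follows.

For $\xi_1/\tau=a_N^{-1}\sum_i(x_{i1}^2-1)$, split at $La_N$ instead. The first piece is bounded in $L^2$ for each $L$, and the second has $L^1$ norm at most $CL^{1-\beta}+o(1)$. This proves uniform integrability. The convergence is the classical stable limit theorem, since $P\,\Prob(x^2>ua_N)\to yu^{-\beta}$.
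\end{proof}

\subsection{Exponentially many sums}\label{sec:many}

\begin{definition}[Admissible family]
A family of random complex symmetric matrices $M_j^\theta$, $j\in[N]$, $\theta\in\Theta$, is admissible if $|\Theta|\le e^{CN}$, $\|M_j^\theta\|\le1$, and for each $\theta$ there is a deterministic ordering of the columns in which every $M_j^\theta$ is a function of the columns preceding $\x_j$.
\end{definition}

\begin{lemma}\label{lem:family}
For an admissible family write $\eps_j^\theta=\eps_j(M_j^\theta)$.
\begin{enumerate}
\item If the matrices are real and nonnegative definite, then
\[
\Exp\max_\theta\sum_j(\eps_j^\theta)_-^r\le CN\tau^r.
\]
\item There is a function $\sigma(L)$, independent of $N$ and tending to zero as $L\to\infty$, such that
\[
\Exp\max_\theta\sum_j(|\eps_j^\theta|-L\tau)_+\le\sigma(L)a_N.
\]
\item We have
\[
\Exp\max_\theta\sum_j|\eps_j^\theta|\le Ca_N,\qquad\Exp\max_\theta\sum_j\min(|\eps_j^\theta|,|\eps_j^\theta|^2)=o(a_N).
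\]
\item If $\max_{\theta,j}d(M_j^\theta)\to0$ in probability, then $\Exp\max_\theta\sum_j|\eps_j^\theta|=o(a_N)$.
\end{enumerate}
The bounds in parts 1--3 depend on the family only through the constant in $|\Theta|\le e^{CN}$.
\end{lemma}

\begin{proof}
Let $Z_j^\theta\ge0$ be a function of $M_j^\theta$ and $\x_j$. Suppose that the conditional expectation of $e^{Z_j^\theta/b}$, given the preceding columns, is at most $2$. Then $\Exp\exp(\sum_jZ_j^\theta/b)\le2^N$, and Jensen's inequality gives
\begin{equation}\label{eq:max}
\Exp\max_\theta\sum_jZ_j^\theta\le b\log(2^N|\Theta|)\le CbN .
\end{equation}
Part 1 follows from \eqref{eq:max} and Lemma~\ref{lem:lower}.

For part 2, split the real and imaginary parts of each matrix into positive and negative parts. This reduces us to $0\le M\le\Id$. In that case $\eps_j(M)=\xi_j-\eps_j(\Id-M)$, so
\[
|\eps_j(M)|\le(\xi_j)_++\eps_j(M)_-+\eps_j(\Id-M)_- .
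\]
Therefore
\[
(|\eps_j(M)|-3L\tau)_+\le(\xi_j-L\tau)_++(L\tau)^{1-r}\big(\eps_j(M)_-^r+\eps_j(\Id-M)_-^r\big).
\]
The first term does not depend on $\theta$ and is handled by uniform integrability. The others are handled by part 1.

Part 3 follows from part 2, from $\tau\to0$, and from
\begin{equation}\label{eq:minsq}
\min(u,u^2)\le4L^2\tau^2+2(u-L\tau)_+,\qquad u\ge0 .
\end{equation}

For part 4, choose $d_N\to0$ such that the event $\mathcal A=\{\max_{\theta,j}d(M_j^\theta)\le d_N\}$ has probability tending to one. Put $Z_j^\theta=\min(|\eps_j^\theta|,L\tau)\one_{d(M_j^\theta)\le d_N}$. This variable is at most $L\tau$, and by Lemma~\ref{lem:first} its conditional mean is $o(\tau)$, uniformly. So for fixed $L,\delta>0$ and large $N$, \eqref{eq:max} applies with $b=\delta\tau$. Since
\[
\sum_j|\eps_j^\theta|\le\sum_jZ_j^\theta+La_N\one_{\mathcal A^c}+\sum_j(|\eps_j^\theta|-L\tau)_+ ,
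\]
the expectation in part 4 is at most $(C\delta+o(1)+\sigma(L))a_N$. Let $\delta\to0$ and $L\to\infty$.
\end{proof}

Taking for $M_j^\theta$ the coordinate projection onto $I$ if $j\in J$, and zero otherwise, gives the bound on $H$ in Theorem~\ref{thm:uniform}.

\subsection{Adding columns along a characteristic}\label{sec:char}

In this subsection $z$ lies in a fixed bounded set and $0<\eta:=\Im z\le1$. We write $C_z$ for quantities of the form $C\eta^{-C}$, with $C$ independent of $N,I,J,z$, and use $O_z$ accordingly.

Fix $I$ and $J=\{j_1<\dots<j_{|J|}\}$. Let $m$ be as in \eqref{eq:mp}, and put $g:=pm$. For $0\le k\le|J|$ let $B_k:=\BA_{I,\{j_1,\dots,j_k\}}$, with $B_0=0$, and define
\[
z_k:=z-\frac{|J|-k}{N(1-g)},\qquad G_k:=(z_k-B_k)^{-1},\qquad\delta_k:=\tr G_k-g .
\]
By \eqref{eq:mp}, $z_0=1/m$, so $G_0=m\Id_I$ and $\delta_0=0$. At the other end, $G_{|J|}=(z-\BA_{I,J})^{-1}$. Since $\Im g<0$, the numbers $\eta_k:=\Im z_k$ decrease to $\eta$, with
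\begin{equation}\label{eq:eta}
\eta_k-\eta_{k+1}=\frac{|\Im g|}{N|1-g|^2}.
\end{equation}
For $\lambda\ge0$ we have $\Im\frac z{z-\lambda}\le0$. Hence $\Im(z(1-g))\ge\eta$, so $|1-g|\ge\eta/|z|$ and $|z_k|\le C_z$. The same argument at $z_k$ gives, for every real vector $u$,
\begin{equation}\label{eq:denom}
|1-\tr G_k|\ge1/C_z,\qquad|1-u^TG_ku|\ge1/C_z .
\end{equation}
We abbreviate $\eps^k:=\eps_{j_{k+1}}$, and put
\[
\mathcal R:=\frac1N+\frac1N\max_{I,J,T}\sum_{k<|J|}\big(|\eps^k(G_k)|+|\eps^k(G_kTG_k)|\big),
\]
where $T$ runs over the diagonal matrices with entries $\pm1$. Attach the matrices $\eta G_k$ and $\eta^2G_kTG_k$ to the column $j_{k+1}$, and zero to the columns outside $J$. This gives admissible families indexed by $(I,J,T)$. By Lemma~\ref{lem:family}, $\Exp\mathcal R\le C_z\tau$, and for fixed $z$ the variables $\mathcal R/\tau$ are uniformly integrable.

\begin{lemma}\label{lem:diag}
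For all $I,J,k$ we have $|\delta_k|\le C_z\mathcal R$ and $d(G_k-m\Id_I)\le C_z\mathcal R$.
\end{lemma}

\begin{proof}
Let $u$ be the restriction of $\x_{j_{k+1}}/\sqrt N$ to $I$, and put $G_k'=(z_k-B_{k+1})^{-1}$. Then
\[
G_k'-G_k=\frac{G_kuu^TG_k}{1-u^TG_ku},\qquad G_{k+1}-G_k'=-\frac{G_k'G_{k+1}}{N(1-g)} .
\]
The first difference has rank at most one and norm at most $2/\eta$. The second has norm $O_z(1/N)$. Together with \eqref{eq:denom}, this gives
\begin{align}
\Tr T(G_{k+1}-G_k)&=\frac{u^TG_kTG_ku}{1-u^TG_ku}-\frac{\tr G_kTG_k}{1-g}+O_z(N^{-1})\notag\\
&=\frac{\delta_k\tr G_kTG_k}{(1-g)(1-g-\delta_k)}\notag\\
&\qquad+O_z\big(|\eps^k(G_k)|+|\eps^k(G_kTG_k)|+N^{-1}\big).\label{eq:step}
\end{align}

Take $T=\Id$. Then $\delta_{k+1}=(1+\gamma_k)\delta_k+s_k$, where $\sum_k|s_k|\le C_z\mathcal R$ and
\[
\gamma_k=\frac{\tr G_k^2}{N(1-g)(1-g-\delta_k)} .
\]
Put $\delta_*=\min(|1-g|/2,\eta|1-g|^2)\ge1/C_z$. The spectral theorem gives $|\tr G_k^2|\le|\Im\tr G_k|/\eta_k$. So if $|\delta_k|\le\delta_*$, then by \eqref{eq:eta}
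\[
|\gamma_k|\le\frac{2(|\Im g|+\delta_*)}{N\eta_k|1-g|^2}\le2\log\frac{\eta_k}{\eta_{k+1}}+\frac2N .
\]
The product of the factors $1+|\gamma_k|$ over these $k$ is at most $e^2(\eta_0/\eta)^2\le C_z$. Hence $|\delta_k|\le C_z\mathcal R$ up to and including the first $k$ with $|\delta_k|>\delta_*$. If such a $k$ exists, then $\mathcal R\ge1/C_z$, and the claim for all $k$ follows from the trivial bound $|\delta_k|\le C/\eta$.

Summing \eqref{eq:step} for general $T$ now gives $|\tr T(G_k-m\Id_I)|\le C_z\mathcal R$. Finally, $d(M)\le2\max_T|\tr TM|$.
\end{proof}

\begin{lemma}\label{lem:log}
Let $\varphi_z(\lambda)=\log|z-\lambda|$. Then $\Exp\max_{I,J}|\mathcal E_{\varphi_z}(I,J)|$ is at most $C_za_N$, and it is $o(a_N)$ for each fixed $z$.
\end{lemma}

\begin{proof}
Put $F_k=\log|\det(z_k-B_k)|$. Adding the column first and then moving $z_k$ gives
\[
F_{k+1}-F_k=\log\big|1-g-\delta_k-\eps^k(G_k)\big|+\Re\frac{g+\delta_k}{1-g}+O_z(N^{-1}).
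\]
If $|1-s|\ge1/C_z$, then $\big|\log|1-s|+\Re s\big|\le C_z\min(|s|,|s|^2)$. By \eqref{eq:denom} this applies to $s=(\delta_k+\eps^k(G_k))/(1-g)$. The terms linear in $\delta_k$ cancel, and we are left with
\begin{multline*}
F_{k+1}-F_k=\log|1-g|+\Re\frac{g-\eps^k(G_k)}{1-g}\\
+O_z\Big(N^{-1}+\min(\mathcal R,\mathcal R^2)+\min\big(|\eps^k(G_k)|,|\eps^k(G_k)|^2\big)\Big).
\end{multline*}

We sum over $k$, starting from $F_0=-|I|\log|m|$. The deterministic terms add up to $|I|\int\varphi_z\,d\mu_{p,q}$, because
\[
p\int\log(z-\lambda)\,\mu_{p,q}(d\lambda)=-p\log m+q\log(1-g)+\frac{qg}{1-g}.
\]
Indeed, by \eqref{eq:mp} both sides have $z$-derivative $pm$, and both are $p\log z+o(1)$ at infinity. For the linear terms we use
\[
\sum_k\eps^k(G_k)=mH(I,J)+\sum_k\eps^k(G_k-m\Id_I)
\]
and, again by \eqref{eq:mp},
\[
\kappa_{\varphi_z}(p,q)=-\Re\frac{zm-1}{q}=-\Re\frac m{1-g}.
\]
It follows that $|\mathcal E_{\varphi_z}(I,J)|$ is at most $C_z$ times
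\[
1+N\min(\mathcal R,\mathcal R^2)+\sum_k\min\big(|\eps^k(G_k)|,|\eps^k(G_k)|^2\big)+\sum_k|\eps^k(G_k-m\Id_I)| .
\]
The bound $C_za_N$ follows from part 3 of Lemma~\ref{lem:family}.

Now fix $z$. The second term has mean $o(a_N)$ by \eqref{eq:minsq} and the uniform integrability of $\mathcal R/\tau$. The third is covered by part 3 of Lemma~\ref{lem:family}. The fourth is covered by part 4, whose hypothesis holds by Lemma~\ref{lem:diag}.
\end{proof}

\subsection{Smooth test functions}\label{sec:test}

First let $\varphi$ have compact support. Choose a smooth $\chi$ supported in $[-1,1]$ and equal to one near zero, and put
\[
\tilde\varphi(u+\iunit\eta)=\chi(\eta)\sum_{l=0}^{K+1}\varphi^{(l)}(u)\frac{(\iunit\eta)^l}{l!}.
\]
Then $|\Delta\tilde\varphi|\le C|\eta|^K$, and Green's formula gives $\varphi(\lambda)=\frac1{2\pi}\int\Delta\tilde\varphi(z)\varphi_z(\lambda)\,d^2z$. Therefore
\[
\max_{I,J}|\mathcal E_\varphi(I,J)|\le\frac1{2\pi}\int|\Delta\tilde\varphi(z)|\max_{I,J}|\mathcal E_{\varphi_z}(I,J)|\,d^2z .
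\]
Note that $\varphi_{\bar z}=\varphi_z$. For $K$ large, Lemma~\ref{lem:log} and dominated convergence show that the right side has mean $o(a_N)$.

For general $\varphi$, take a smooth compactly supported $\chi_1$ that is nonincreasing on $[0,\infty)$ and equals one on a neighbourhood of $[0,(2+\sqrt y)^2]$. This interval contains the supports of all the measures $\mu_{p,q}$. The function $\varphi_0(\lambda)=\lambda(1-\chi_1(\lambda))$ is nonnegative and nondecreasing on $[0,\infty)$, and there $|\varphi(1-\chi_1)|\le C\varphi_0$. By interlacing of singular values,
\[
|\mathcal E_{\varphi(1-\chi_1)}(I,J)|\le C\Tr\varphi_0(\BA_{I,J})\le C\Tr\varphi_0(\BA_{[P],[N]})=C\,\mathcal E_{\varphi_0}([P],[N]).
\]
The remainder vanishes identically for the test function $\lambda\mapsto\lambda$. Hence $\mathcal E_{\varphi_0}=-\mathcal E_{\lambda\chi_1}$. Both $\lambda\chi_1$ and $\varphi\chi_1$ have compact support, so part 1 of the theorem is proved.

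\subsection{The smallest eigenvalue}\label{sec:small}

Let $\Pi_J$ be the orthogonal projection of $\R^J$ onto the complement of the constant vectors, and put $\mathring\BA_{I,J}:=N^{-1}\X_{I,J}\Pi_J\X_{I,J}^T\le\BA_{I,J}$. The next proof uses random rounding, as in \cite{Liv21}.

\begin{lemma}\label{lem:small}
Suppose that $x$ has a bounded density, and let $c_0>0$. There is $c_1>0$ such that, with probability at least $1-e^{-c_1N}$, we have $\mathring\BA_{I,J}\ge c_1\Id_I$ whenever $|J|\ge|I|+c_0N$.
\end{lemma}

\begin{proof}
Call a column light if $\|\x_j\|^2\le2P$. Each column is light with probability tending to one. So, outside an event of probability $e^{-cN}$, all but $c_0N/2$ columns are light. Deleting columns decreases $\mathring\BA_{I,J}$, because
\[
N\,u^T\mathring\BA_{I,J}u=\min_{t\in\R}\sum_{j\in J}(\langle u,\x_j\rangle-t)^2 .
\]
It therefore suffices to treat sets $J$ of light columns with $|J|\ge|I|+c_0N/2$.

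Suppose that $\|\Pi_J\X_{I,J}^Tu\|\le\delta\sqrt N$ for some unit vector $u\in\R^I$, where $\delta$ is small. Round the coordinates of $u$ independently, without bias, to neighbouring points of $\delta N^{-1/2}\mathbb Z$, and call the result $u'$. Then $\|u-u'\|\le C\delta\le1/2$, and the mean of $\|\X_{I,J}^T(u-u')\|^2$ over the rounding is at most $2\delta^2P$. So some lattice point $u'$ satisfies
\[
1/2\le\|u'\|\le3/2,\qquad\|\Pi_J\X_{I,J}^Tu'\|\le C\delta\sqrt N .
\]
By comparing volumes, at most $C^N\delta^{-|I|}$ lattice points lie in this shell. For fixed $I,J,u'$, the variables $\langle u',\x_j\rangle$ are independent and have bounded densities, by Lemma~\ref{lem:rv}. By the same lemma, the last inequality has probability at most $(C\delta)^{|J|-1}$. The union bound over $I,J,u'$ gives $C^N\delta^{c_0N/2-1}$, which is at most $e^{-N}$ for small $\delta$.
\end{proof}

If $|J|\ge|I|+c_0N$, then $\mu_{p,q}$ is supported in $[c_0^2/4,\infty)$. Part 2 of Theorem~\ref{thm:uniform} follows by applying part 1 to a smooth function that vanishes on $(-\infty,0]$ and agrees with $\log$ on $[\frac12\min(c_1,c_0^2/4),\infty)$.

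\section{Proof of Theorem~\ref{thm:extremes}}\label{sec:extremes}

Put $w_{ij}=(x_{ij}^2-1)/a_N$ and $w_{ij}'=N^{-1/\beta}\zeta_{ij}$, so that $H(I,J)/a_N=N^{-1}\sum_{I\times J}w_{ij}$. By Theorem~\ref{thm:uniform} and the continuity of $\kappa_\varphi$, the first assertion reduces to
\begin{equation}\label{eq:gs}
\frac1N\max_{|I|=n,\,|J|=h}\Big(\pm\sum_{I\times J}w_{ij}\Big)=e_N^\pm(n,h)+\op(1).
\end{equation}

We first replace $w$ by $w'$. Realise $w_{ij}$ and $w'_{ij}$ as nonincreasing functions of the same uniform variable $U_{ij}$, independently for different entries. At $U=v/N$ both converge to $v^{-1/\beta}$, uniformly for $v\in[1/L,L]$. By Karamata's theorem,
\begin{align*}
N\,\Exp[|w|+|w'|;\,NU<1/L]&\to2\int_0^{1/L}v^{-1/\beta}\,dv,\\
N\,\Exp[w^2+w'^2;\,NU>L]&\to2\int_L^\infty v^{-2/\beta}\,dv .
\end{align*}
Both limits vanish as $L\to\infty$. So the centred variable $\Xi=w-w'$ satisfies $N\,\Exp\min(\Xi^2,|\Xi|)\to0$.

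Fix $\delta\in(0,1)$, and let $\hat\Xi$ be $\Xi\one_{|\Xi|\le\delta}$ minus its mean. Then $\Exp|\Xi-\hat\Xi|=o(1/N)$. Since $|\hat\Xi|\le2\delta$ and $\Exp\hat\Xi^2=o(1/N)$, we also have $\log\Exp e^{\pm\hat\Xi/(2\delta)}=o(1/N)$. Arguing as in \eqref{eq:max},
\[
\Exp\max_{I,J}\Big|\sum_{I\times J}\Xi_{ij}\Big|\le2\delta\log2^{P+N+1}+o(N).
\]
As $\delta$ is arbitrary, it suffices to prove \eqref{eq:gs} for $w'$.

Reveal the entries $w'_{ij}$ one at a time. The corresponding martingale increments of the maximum are bounded by $|w'_{ij}|+\Exp|w'|$. Choose $b\in(1,\beta)$ with $b(1+1/\beta)>2$. By Lemma~\ref{lem:moment}, the $b$-th absolute central moment of the maximum is at most $CN^{2-b/\beta}=o(N^b)$. This proves \eqref{eq:gs}.

The upper bound on $e_N^\pm$ follows from \eqref{eq:gs} and the bound on $H$. If $I$ is fixed, the column sums $\sum_{i\in I}\zeta_{ij}$ are independent copies of $n^{1/\beta}\zeta$, and the best $J$ is found by sorting them. The law of large numbers gives the limits $\nu^{1/\beta}\int_{1-\rho}^1Q$ and $-\nu^{1/\beta}\int_0^\rho Q$ for these restricted problems. Both are positive, because $Q$ is strictly increasing and has integral zero. This proves the lower bound, and also the formulas for $n=P$.

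\section{Proof of Theorem~\ref{thm:mcd}}\label{sec:mcd}

From now on $I=[P]$, and we drop it from the notation. Put $h':=\lfloor(P+h)/2\rfloor$ and $R_J:=\BA_J^{-1}$; these inverses exist almost surely for $|J|\ge P$. Let $\Omega$ be the event that $\mathring\BA_J\ge c_1\Id$ for all $|J|\ge h'$. By Lemma~\ref{lem:small}, $\Prob(\Omega^c)\le e^{-c_1N}$ for a suitable $c_1>0$.

The difference $\BA_J-\mathring\BA_J$ is nonnegative and has rank at most one. On $\Omega$, interlacing gives $0\le\log\det\BA_J-\log\det\mathring\BA_J\le\log(\Tr\BA_{[N]}/c_1)$. Hence, uniformly over $|J|=h$,
\begin{equation}\label{eq:centre}
\log\det\BS_J=\log\det\Sigma+P\log(N/h)+\log\det\BA_J+O_{\Prob}(\log N).
\end{equation}
For $p<q$, letting $z\to0$ in the formula for the logarithmic potential in Lemma~\ref{lem:log}, where $m\to-1/(q-p)$, gives
\[
p\int\log\lambda\,\mu_{p,q}(d\lambda)=p\log q+(p-q)\log(1-p/q)-p .
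\]
So part 2 of Theorem~\ref{thm:uniform} yields, again uniformly,
\begin{equation}\label{eq:lin}
\log\det\BS_J=\Lambda_N+\frac1\rho\sum_{j\in J}\xi_j+\op(a_N).
\end{equation}
The formulas for the minimum and the maximum now follow from \eqref{eq:gs} with $n=P$.

To identify the near-minimisers, put
\[
t:=y^{2/\alpha}Q(\rho),\qquad J_0:=\{j:\xi_j\le t\tau\}.
\]
By Lemma~\ref{lem:first}, $|J_0|=h+\op(N)$. For $|J|=h$ we have the identity
\[
\sum_{j\in J}\xi_j=ht\tau-\sum_{j=1}^N(t\tau-\xi_j)_++\sum_{j\in J\triangle J_0}|\xi_j-t\tau| .
\]
If $|J\triangle J_0|=\op(N)$, the last sum is $\op(a_N)$ by uniform integrability. The converse holds because $\zeta$ has no atoms. By \eqref{eq:lin}, $J$ attains the minimum up to $\op(a_N)$ exactly when $|J\triangle J_0|=\op(N)$. It remains to compare $J_0$ with $J^-$.

\begin{lemma}\label{lem:zero}
We have
\begin{equation}\label{eq:diagzero}
\max_{|J|\ge h'}d\Big(R_J-\frac N{|J|-P}\Id\Big)=\op(1).
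\end{equation}
If $B\subseteq\{2,\dots,N\}$ is a function of $\x_2,\dots,\x_N$, of deterministic size with $|B|/N\to\rho'\ge\rho$, then
\begin{equation}\label{eq:fresh}
\eps_1(R_B)=\frac{\xi_1}{\rho'-y}+\op(\tau).
\end{equation}
\end{lemma}

\begin{proof}
On $\Omega$ we have $\|R_J+(\iunit\eta-\BA_J)^{-1}\|\le C\eta$. Likewise $|m(\iunit\eta)+N/(|J|-P)|\le C\eta$. Apply Lemma~\ref{lem:diag} with $z=\iunit\eta$ and $k=|J|$, and let $N\to\infty$ and then $\eta\to0$. This gives \eqref{eq:diagzero}.

For \eqref{eq:fresh}, condition on $\x_2,\dots,\x_N$, and apply Lemma~\ref{lem:first} to a constant multiple of $(R_B-(\rho'-y)^{-1}\Id)\one_{\|R_B\|\le1/c_1}$.
\end{proof}

The numbers $(1+D_j)/N$ are the diagonal entries of the orthogonal projection of $\R^N$ onto the span of the rows of $\X$ and the constant vector. The projection onto the span of the rows alone has diagonal entries $l_j/(1+l_j)$, where $l_j=N^{-1}\x_j^TR_{[N]\setminus j}\x_j$. The two projections differ by a projection of rank one. By exchangeability, the difference of their $j$-th diagonal entries is nonnegative with mean $1/N=o(\tau)$.

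On $\Omega$ we have $\tr R_{[N]\setminus j}=\tr R_{[N]}+O(1/N)$. By Lemma~\ref{lem:zero}, $\tr R_{[N]}\to y/(1-y)$ in probability and $l_j=\tr R_{[N]}+\xi_j/(1-y)+\op(\tau)$. Thus
\[
\frac{1+D_j}N=\frac{\tr R_{[N]}}{1+\tr R_{[N]}}+(1-y)\xi_j+\op(\tau).
\]
The first term does not depend on $j$. By exchangeability, for each $\delta>0$ the error exceeds $\delta\tau$ for only $\op(N)$ indices. The distribution function of $\zeta$ is continuous and strictly increasing, so $|J^-\triangle J_0|=\op(N)$.

The argument for the maximum is the same, with $J_0$ replaced by $\{j:\xi_j\ge y^{2/\alpha}Q(1-\rho)\tau\}$.

\section{Proof of Theorem~\ref{thm:clt}}\label{sec:clt}

The error $\op(a_N)$ in \eqref{eq:lin} is too large to detect fluctuations of size $a_N/\sqrt N$. Instead we compute the influence of one column on the exact minimum, and apply the Efron--Stein inequality. We keep the notation of Section~\ref{sec:mcd}, and put
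\[
m_*:=\frac1{\rho-y},\qquad e_j(B):=\eps_j(R_B-m_*\Id)\quad\text{for }|B|=h-1,\ j\notin B .
\]

\subsection{Decoupling by volume sampling}

For fixed $B$, the variables $e_j(B)$, $j\notin B$, are independent given the columns in $B$. The variables $e_j(J\setminus j)$, $j\in J$, have no such property. The following deterministic inequality reduces sums of the second kind to sums of the first.

\begin{lemma}\label{lem:volume}
Suppose that $\BA_B$ is invertible whenever $|B|=h'$. Let $\Psi_1,\dots,\Psi_N$ be nonnegative convex functions on symmetric matrices, and put $\vartheta=(h'-P+1)/(h-P)$. For every $J$ of size $h$,
\[
\sum_{j\in J}\frac{\Psi_j(R_{J\setminus j})}{1+N^{-1}\x_j^TR_{J\setminus j}\x_j}\le2\max_{|B|=h'}\sum_{j\notin B}\Psi_j(\vartheta R_B).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det\BA_B$ is a sum over the $P$-element subsets of $B$, and each entry of $\adj\BA_B$ is a sum over its $(P-1)$-element subsets. Summing over all $B\subseteq K$ of size $h'$ therefore gives
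\[
\sum_B\det\BA_B=\binom{|K|-P}{h'-P}\det\BA_K,\qquad\sum_B\adj\BA_B=\binom{|K|-P+1}{h'-P+1}\adj\BA_K .
\]
With the data fixed, draw $B\subseteq J$ of size $h'$ with probability $\mathbb Q$ proportional to $\det\BA_B$. For $j\in J$, these identities with $K=J$ and $K=J\setminus j$ give
\begin{gather*}
\mathbb Q(j\notin B)=\frac{h-h'}{h-P}\,\frac{\det\BA_{J\setminus j}}{\det\BA_J}\ge\frac1{2(1+N^{-1}\x_j^TR_{J\setminus j}\x_j)},\\
\Exp_{\mathbb Q}[\vartheta R_B\mid j\notin B]=R_{J\setminus j}.
\end{gather*}
The second formula is the identity of \cite{DW17}. By Jensen's inequality,
\[
\mathbb Q(j\notin B)\,\Psi_j(R_{J\setminus j})\le\Exp_{\mathbb Q}\big[\one_{j\notin B}\Psi_j(\vartheta R_B)\big].
\]
Sum over $j\in J$.
\end{proof}

\begin{lemma}\label{lem:cavity}
We have
\begin{gather}
\max_{|B|=h-1}\sum_{j\notin B}|e_j(B)|=\op(a_N),\label{eq:out}\\
\max_{|J|=h}\sum_{j\in J}\frac{|e_j(J\setminus j)|}{1+\|\x_j\|^2/N}=\op(a_N),\label{eq:in}\\
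\Exp\Big[\one_\Omega\max_{|J|=h}\sum_{j\in J}\eps_j(R_{J\setminus j})_-^r\Big]\le CN\tau^r.\label{eq:inlower}
\end{gather}
\end{lemma}

\begin{proof}
For each $B$, order the columns so that those in $B$ come first. Put $M_j^B=0$ for $j\in B$, and $M_j^B=c(R_B-m_*\Id)\one_{\|R_B\|\le1/c_1}$ otherwise. This family is admissible, and the indicators equal one on $\Omega$. So \eqref{eq:out} follows from \eqref{eq:diagzero} and part 4 of Lemma~\ref{lem:family}.

Since $\vartheta N/(h'-P)\to m_*$, the same argument applies to $\vartheta R_B-m_*\Id$ with $|B|=h'$. Now use Lemma~\ref{lem:volume} with $\Psi_j(M)=|\eps_j(M-m_*\Id)|$. On $\Omega$ the denominators there are at most $C(1+\|\x_j\|^2/N)$, which gives \eqref{eq:in}.

For \eqref{eq:inlower}, take $\Psi_j(M)=\eps_j(M)_-^r$. If $\Psi_j(R_{J\setminus j})\ne0$, the corresponding denominator is at most $1+\tr R_{J\setminus j}$, which is bounded on $\Omega$. Apply part 1 of Lemma~\ref{lem:family} to the matrices $c_1R_B\one_{\|R_B\|\le1/c_1}$.
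\end{proof}

\subsection{The influence of one column}

Let $W$ be the minimum of $\log\det\BA_J$ over $|J|=h$, and let $W_1$ be the minimum over those $J$ that do not contain $1$. Denote the minimisers by $J^*$ and $J^\circ$. They are almost surely unique, since $x$ has a density.

\begin{lemma}\label{lem:influence}
We have $\Exp\big(W_1-W-\rho^{-1}(t\tau-\xi_1)_+\big)^2=o(\tau^2)$.
\end{lemma}

\begin{proof}
For $|B|=h-1$ and $k\notin B$,
\begin{equation}\label{eq:swap}
\log\det\BA_{B\cup k}-\log\det\BA_B=\log\big(1+\tr R_B+m_*\xi_k+e_k(B)\big).
\end{equation}
By \eqref{eq:diagzero}, $\tr R_B\to ym_*$ in probability, uniformly in $B$. Note that $m_*/(1+ym_*)=1/\rho$. Fix $\delta>0$. There is $c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:counts}
\#\{k:\xi_k\le(t+\delta)\tau\}\ge h+cN,\qquad\#\{k:\xi_k<(t-\delta)\tau\}\le h-cN .
\end{equation}

\emph{Upper bound.} If $1\notin J^*$, then $W_1=W$. Otherwise put $B=J^*\setminus1$. All but $\op(N)$ columns have $\|\x_j\|^2\le2P$. So, by \eqref{eq:in}, only $\op(N)$ indices $j\in J^*$ have $|e_j(J^*\setminus j)|>\delta\tau$. By exchangeability,
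\[
\Prob\big(1\in J^*,\ |e_1(B)|>\delta\tau\big)\to0 .
\]
By \eqref{eq:out} and \eqref{eq:counts}, outside an event of vanishing probability there is $k\notin J^*$ with $\xi_k\le(t+\delta)\tau$ and $|e_k(B)|\le\delta\tau$. The set $B\cup k$ competes for $W_1$. Apply \eqref{eq:swap} to $k$ and to $1$, and use the tightness of $\xi_1/\tau$. With probability tending to one,
\[
W_1-W\le\rho^{-1}(t\tau-\xi_1)_++C\delta\tau .
\]

\emph{Lower bound.} By \eqref{eq:in} and \eqref{eq:counts}, with probability tending to one there is $k\in J^\circ$ with $\xi_k\ge(t-\delta)\tau$ and $|e_k(J^\circ\setminus k)|\le\delta\tau$. Take the first such $k$, or the first element of $J^\circ$ if there is none. Then $B=J^\circ\setminus k$ is a function of $\x_2,\dots,\x_N$, so $e_1(B)=\op(\tau)$ by \eqref{eq:fresh}. The set $B\cup1$ competes for $W$, and $W_1\ge W$ always. By \eqref{eq:swap}, with probability tending to one,
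\[
W_1-W\ge\rho^{-1}(t\tau-\xi_1)_+-C\delta\tau .
\]
Thus $W_1-W-\rho^{-1}(t\tau-\xi_1)_+=\op(\tau)$.

\emph{Uniform integrability.} By Lemma~\ref{lem:lower}, all moments of $(t-\xi_1/\tau)_+$ are bounded. Let $\Omega'\subseteq\Omega$ be the event on which, in addition, every $B$ of size $h-1$ admits an index $k\notin B\cup1$ with $\eps_k(R_B)\le L\tau$. Given the columns in $B$, with $\|R_B\|\le1/c_1$, these indices fail independently, each with probability at most $C/L$ by Lemma~\ref{lem:first}. For a large constant $L$,
\[
\Prob(\Omega\setminus\Omega')\le2^N(C/L)^{N-h}\le e^{-N}.
\]
The function $\log(1+u)$ is increasing and $1$-Lipschitz on $[0,\infty)$. So on $\Omega'$ the swap used in the upper bound gives
\[
0\le W_1-W\le L\tau+\one_{1\in J^*}\,\eps_1(R_{J^*\setminus1})_- .
\]
By \eqref{eq:inlower} and exchangeability, $\Exp[\one_{\Omega'}(W_1-W)^r]\le C\tau^r$, where $r>2$.

It remains to bound the contribution of the complement of $\Omega'$. The number $N^P\det\BA_J$ is the product of the squared distances from each row of $\X_J$ to the span of the preceding rows. By Lemma~\ref{lem:rv}, each distance is below $u$ with probability at most $Cu$. The smallest distance over all rows and all $|J|=h$ is therefore below $u$ with probability at most $CP2^Nu$. Also $\det\BA_J\le(\Tr\BA_{[N]})^P$. Hence $\Exp W^4+\Exp W_1^4\le N^C$. By the Cauchy--Schwarz inequality, the complement of $\Omega'$ contributes an exponentially small amount to $\Exp(W_1-W)^2$.
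\end{proof}

\subsection{Computation of the limit}

Put $Z=W+\rho^{-1}\sum_j(t\tau-\xi_j)_+$. By Lemma~\ref{lem:influence}, $Z$ differs by $o(\tau)$ in $L^2$ from
\[
W_1+\rho^{-1}\sum_{j\ne1}(t\tau-\xi_j)_+ ,
\]
which does not depend on $\x_1$. Exchangeability and part 2 of Lemma~\ref{lem:moment} give $\Var Z=o(N\tau^2)$. Since $-(t-u)_+=\min(u,t)-t$, we obtain
\[
\frac{W-\Exp W}{\sqrt N\tau}=\frac1{\rho\sqrt N}\sum_{j=1}^N\Big(\min(\xi_j/\tau,t)-\Exp\min(\xi_j/\tau,t)\Big)+\op(1).
\]
The variables $\min(\xi_j/\tau,t)$ are i.i.d.\ and have bounded moments of all orders. They converge in distribution to $y^{2/\alpha}\min(\zeta,Q(\rho))$. Lyapunov's theorem gives the Gaussian limit with the stated variance. Finally, $\sqrt N\tau=a_N/\sqrt N\ge N^c$, so the error $O_{\Prob}(\log N)$ in \eqref{eq:centre} is negligible. This proves Theorem~\ref{thm:clt}.

\appendix
\section{Appendix}

\begin{lemma}[Karamata and Potter, {\cite[Sections~1.5--1.6]{BGT87}}]\label{lem:karamata}
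Let $Y\ge0$ have a regularly varying tail of index $-\beta$, $1<\beta<2$. As $u\to\infty$,
\[
\Exp[Y^2;Y\le u]\sim\frac{\beta}{2-\beta}u^2\Prob(Y>u),\qquad\Exp[Y;Y>u]\sim\frac\beta{\beta-1}u\,\Prob(Y>u).
\]
For each $b>\beta$ there are $C$ and $u_0$ such that $\Prob(Y>u/\lambda)\le C\lambda^b\,\Prob(Y>u)$ whenever $\lambda\ge1$ and $u/\lambda\ge u_0$.
\end{lemma}

\begin{lemma}[Maurey and Pisier, {\cite[Chapter~2]{Pis86}}]\label{lem:pisier}
Let $\mathbf n$ be a standard Gaussian vector, and let $V$ be locally Lipschitz with $\Exp|V(\mathbf n)|<\infty$. Then
\[
\Exp e^{V(\mathbf n)-\Exp V(\mathbf n)}\le\Exp\exp\Big(\frac{\pi^2}8\|\nabla V(\mathbf n)\|^2\Big).
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem~1.1]{RV15}}]\label{lem:rv}
Let a random vector have independent real coordinates with densities bounded by $K$. Its orthogonal projection onto any $k$-dimensional subspace has density bounded by $(CK)^k$, where $C$ is an absolute constant. In particular, the projection has norm at most $u\sqrt k$ with probability at most $(C'Ku)^k$.
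\end{lemma}

\begin{lemma}\label{lem:moment}
\leavevmode
\begin{enumerate}
\item \textup{(von Bahr and Esseen \cite{vBE65}.)} Martingale differences $Y_k$ satisfy $\Exp|\sum_kY_k|^b\le2\sum_k\Exp|Y_k|^b$ for $1\le b\le2$.
\item \textup{(Efron and Stein, see \cite[Theorem~3.1]{BLM13}.)} Let $Z$ and $Z_1,\dots,Z_N$ be square integrable functions of $N$ independent random elements, where $Z_j$ does not depend on the $j$-th one. Then $\Var Z\le\sum_j\Exp(Z-Z_j)^2$.
\end{enumerate}
\end{lemma}

\end{document}
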